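# OPTIMAL REGULARITY AND TRANSITION POINTS IN PLANE CONTACT PROBLEMS WITH A GIVEN FRICTION

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Error estimates for contact problems depend on properties of the exact solution which are usually assumed. Haslinger and Tvrdý [10, Theorem 2.2] consider a plane anisotropic body on a rigid foundation with a given (Tresca) friction. They state the order $O(h)$ for linear elements provided that, besides $H^2$-regularity, the contact stresses are bounded, the boundary displacements are Lipschitz, and there are finitely many transitions between contact and separation and between stick and slip. For elements of higher degree, the frictionless singularity $r^{3/2}$ is commonly taken as the limit of smoothness (see [6]).

We determine what holds along the smooth parts of the contact boundary. The answer involves the number
$$\alpha=\frac1\pi\arccos\frac{|A_{12}|}{\sqrt{A_{11}A_{22}}}\in\Big(0,\frac12\Big],$$
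where $A$ is the real part of the surface impedance matrix of the material.

- If the boundary arc and the data are smooth and the friction bound is positive, the displacement is of class $C^{1,\alpha}$ up to the arc. For variable $\alpha$ its infimum is taken (Theorem 4.1).
- If moreover the arc is straight, the material is homogeneous and the data are analytic, transition points cannot accumulate inside the arc (Theorem 5.1).
- The exponent $\alpha$ is attained for every homogeneous material. If $\alpha<1/2$, it is attained at some member of every family in an open set of one-parameter families of remote loads (Theorem 6.1).

Isotropic materials have $\alpha=1/2$, and anisotropic ones give every value in $(0,1/2]$. Contact alone and friction alone each leave the exponent $1/2$. The loss occurs only where the two free boundaries meet. Corners, end points of the contact boundary, zeros of the friction bound and Coulomb's law are not treated.

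For the scalar Signorini problem, finiteness of the number of contact intervals is due to Lewy [14], and the optimal class is $C^{1,1/2}$ (see [4]). For frictionless elasticity, Kinderlehrer [12] proved $C^{1,\delta}$-regularity in the plane and studied the contact set. For isotropic bodies in higher dimensions see Schumann [18] and, with the exponent $1/2$, Andersson [1] and Rüland and Shi [17]. Diagonal systems with convex boundary constraints are treated in [2], and global Sobolev regularity with a given friction in [13]. Exponents below $1/2$ are known for scalar problems with a drift, which are not minimization problems [9].

Our problem couples two unilateral conditions and has no comparison principle. To our knowledge, neither its optimal regularity nor the finiteness of its transitions was known. We express it through two holomorphic functions whose product is real on the boundary. This product plays the part of the Hopf differential in the theory of minimal surfaces (see [7]).

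## 1. SETTING OF THE PROBLEM

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. Its boundary consists of disjoint parts $\Gamma_u,\Gamma_\tau,\Gamma_0,\Gamma_K$, where $\Gamma_u$ has positive length. Let $n$ be the outward unit normal and $t=(-n_2,n_1)$. The stresses are $\tau_{ij}(u)=c_{ijkl}\varepsilon_{kl}(u)$. The coefficients $c_{ijkl}=c_{jikl}=c_{klij}$ are bounded and uniformly positive definite on symmetric matrices. Put
$$K=\{v\in H^1(\Omega)^2:\ v=0\text{ on }\Gamma_u,\ v_n=0\text{ on }\Gamma_0,\ v_n\le0\text{ on }\Gamma_K\}.$$
For square integrable $F,P$ and bounded $g\ge0$, let $u$ be the unique solution (see [8], [10]) of
$$(\mathcal P)\qquad \min_{v\in K}\ \Big\{\frac12\int_\Omega\tau_{ij}(v)\varepsilon_{ij}(v)-\int_\Omega F\cdot v-\int_{\Gamma_\tau}P\cdot v+\int_{\Gamma_K}g|v_t|\Big\}.$$

We fix an open arc $\Gamma\subset\Gamma_K$ and use two hypotheses.

**(H1)** $\Gamma$ is of class $C^\infty$; near $\Gamma$ the functions $c_{ijkl}$ and $F$ are $C^\infty$ up to the boundary; $g\in C^\infty(\Gamma)$ and $g>0$.

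**(H2)** In addition, $\Gamma$ is straight, the $c_{ijkl}$ are constant near $\Gamma$, $F$ is real-analytic in a neighbourhood of $\Gamma$, and $g$ is real-analytic.

We parametrize $\Gamma$ by the arc length $x$ in the direction $t$ and write $'=d/dx$. Vectors on $\Gamma$ are expressed in the frame $e_1=t$, $e_2=-n$. If $T$ is the stress vector, the boundary conditions read
$$u_2\ge0,\quad T_2\ge0,\quad u_2T_2=0,\qquad |T_1|\le g,\quad T_1u_1=-g|u_1|.\tag{1.1}$$

Freeze the coefficients at $x\in\Gamma$ and consider the half-plane $x_2>0$ in this frame. For $a\in\mathbb C^2$ there is one decaying equilibrium field $U(x_2)e^{ix_1}$ with $U(0)=a$. Its boundary stress vector is $Za\,e^{ix_1}$, and the *impedance matrix* $Z=Z(x)$ is Hermitian and positive definite (see [19], [21]). Thus
$$Z=A+ibJ,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad b^2<\det A,$$
where $b$ is real and $A$ is real, symmetric and positive definite.

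**Definition 1.1.** We set $\alpha(x)=\pi^{-1}\arccos\big(|A_{12}|/\sqrt{A_{11}A_{22}}\big)$. By $\Sigma_n$ and $\Sigma_t$ we denote the boundaries in $\Gamma$ of the sets $\{u_n=0\}$ and $\{u_t=0\}$. Their elements are the *transition points*.

The trace of $u$ on $\Gamma$ is continuous by Lemma 2.2 below. We write $z=x+iy$, $B_r=\{|z|<r\}$ and $B_r^+=B_r\cap\{y>0\}$.

## 2. REDUCTION TO THE BOUNDARY. CONTINUITY OF THE STRESSES

Assume (H1). This section combines three classical devices: reduction to the boundary (compare [18], [5]), translations (see [16]), and Morrey's isoperimetric argument (see [7]).

Fix a point $x=0$ of $\Gamma$ and $\chi\in C_0^\infty(\Gamma)$ equal to $1$ near it. Regard $v=\chi u$ as a function on $\mathbb R$. Let $|D|$ be the Fourier multiplier with the symbol $|\xi|$.

**Lemma 2.1.** *On an interval $I\ni0$ where $\chi=1$,*
$$T=A|D|v+bJv'+f,\qquad f=Rv+f_0,\tag{2.1}$$
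*where $R$ is a pseudodifferential operator of order $0$ and $f_0$ is smooth. Under (H2), $f$ is analytic.*

Proof. Take a smooth subdomain of $\Omega$ on whose closure the data are smooth and whose boundary contains an arc of $\Gamma$ around $\operatorname{supp}\chi$. Subtract from $u$ the smooth field with the body force $F$ and zero trace. The displacement-to-traction map of the subdomain is a classical pseudodifferential operator with the principal symbol $A|\xi|+ibJ\xi$ (see [19], [20]). It is pseudolocal, which gives (2.1).

Under (H2), the equilibrium field in the half-plane with the trace $v$ has exactly the stress vector $A|D|v+bJv'$. Hence $f$ is the stress vector of a field with analytic body force and zero trace on $I$. Such a field is analytic up to $I$ (see [15, Chapter 6]). ∎

**Remark 2.1.** If (H2) holds and $F=0$ in a fixed neighbourhood of $\Gamma$, then $f$ depends linearly on $u$. By the same analytic estimates, it extends to a fixed complex disc, where $|f|\le C\|u\|_{H^1(\Omega)}$.

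**Lemma 2.2.** *The trace of $u$ belongs to $H^{3/2}_{loc}(\Gamma)$.*

Proof. If $w\in H^{1/2}$ has compact support in $\Gamma$ and $u_2+w_2\ge0$, then
$$\langle T,w\rangle+\int g(|u_1+w_1|-|u_1|)\ge0 .$$
Let $\eta\in C_0^\infty(I)$, $0\le\eta\le1$. Use $w=\eta^2(u(\cdot+h)-u)$ in this inequality and $-w$ in its translate by $h$. Add the results and use convexity. With the difference quotient $D_h$ and $w_h=\eta D_hv$ we get
$$\langle\eta D_hT,w_h\rangle\le\int\eta^2|D_hg||D_hu_1|\le C\|w_h\|_{H^{1/2}}.$$
The commutator of $\eta D_h$ with the first order operator in (2.1) is bounded from $H^{1/2}$ to $H^{-1/2}$, uniformly in $h$. Also $\|w_h\|_{H^{-1/2}}\le C$. Gårding's inequality gives $\|w_h\|^2_{H^{1/2}}\le C(1+\|w_h\|_{H^{1/2}})$. ∎

Consequently (1.1) holds almost everywhere. As $u_j'=0$ a.e. on $\{u_j=0\}$, we have
$$u_1'(T_1^2-g^2)=0,\qquad u_2'T_2=0.\tag{2.2}$$
Introduce the $\mathbb C^2$-valued holomorphic function
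$$\Phi(z)=\frac1{\pi i}\int\frac{v'(\xi)}{\xi-z}\,d\xi,\qquad y>0.$$
It belongs to $H^1(B_r^+)$ for every $r$, and its boundary values are $v'+i|D|v$.

**Lemma 2.3.** *For some $\delta\in(0,1)$, $\Phi$ is of class $C^\delta$ up to the real axis, and $v,f\in C^{1,\delta}$. For fixed data near $\Gamma$, the exponent and the norms depend only on a bound for $\|u\|_{H^1(\Omega)}$.*

Proof. Near $0$ put $V=\operatorname{Re}\Phi$, $\tilde T=A(x)\operatorname{Im}\Phi+b(x)JV+f(x)$, and
$$Y_1=(gV_1,\tilde T_1/g),\qquad Y_2=(V_2,\tilde T_2),\qquad Y=(Y_1,Y_2).$$
By the Cauchy–Riemann equations, the part of $\det\nabla Y_1+\det\nabla Y_2$ which is quadratic in $\nabla V$ equals
$$A_{jk}\nabla V_j\cdot\nabla V_k-2b\det\nabla V .$$
This is at least $c|\nabla V|^2$, because $b^2<\det A$. Hence
$$|\nabla Y|^2+|\Phi'|^2\le C(\det\nabla Y_1+\det\nabla Y_2)+C(1+|\Phi|+|f'(x)|)^2.\tag{2.3}$$
Since $\Phi\in L^4$ and $f'\in L^2(I)$, the integral of the last term over $B_r^+$ is $O(r)$.

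Write $Y_j=(p,q)$. By (2.2), a.e. on the axis either $p=0$ or $q\in E_j$, where $E_1=\{\pm1\}$ and $E_2=\{0\}$. Let $p_M$ be a truncation of $p$, let $\eta$ be a radial cut-off, and let $\theta$ be a bounded Lipschitz function vanishing on $E_j$. Then $\eta p_M\theta(q)$ has zero trace, so that
$$\int\theta(q)\,d(\eta p_M)\wedge dq=0 .$$
Let $\theta\to1$ off $E_j$ and $M\to\infty$, recalling that $\nabla q=0$ a.e. on $\{q\in E_j\}$. For a.e. $r$ we obtain
$$\int_{B_r^+}\det\nabla Y_j=\int_{C_r}p\,dq,$$
where $C_r$ is the upper half-circle.

Let $\mathcal E(r)$ be the integral of the left side of (2.3) over $B_r^+$. Let $\ell$ be the length of the curve $Y|_{C_r}$, so that $\ell^2\le\pi r\mathcal E'(r)$. Suppose $\ell<2$. Then either $p$ vanishes at an end of $C_r$, or $q$ has equal values at both ends. In both cases $|\int_{C_r}p\,dq|\le\ell^2$. If $\ell\ge2$, then $\mathcal E(r)\le C\ell^2$, because $\mathcal E$ is bounded. Thus
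$$\mathcal E(r)\le C(r\mathcal E'(r)+r)\quad\text{for a.e. }r,$$
whence $\mathcal E(r)\le Cr^{2\delta}$.

The same estimate holds at nearby centres, and the mean value inequality gives $|\Phi'(z)|\le Cy^{\delta-1}$. By the Hardy–Littlewood criterion, such a bound implies $\Phi\in C^\delta$ near $0$. The point was arbitrary, so $v\in C^{1,\delta}(\mathbb R)$ after reducing $\delta$. Finally, Cauchy integrals and $R$ preserve Hölder classes. ∎

Now (1.1) and (2.2) hold everywhere. Since $g>0$, we can shrink $I$ and choose $s\in\{\pm1\}$ such that $T_1\ne-sg$ on $I$. The vector $N=T-sg\,e_1$ then satisfies
$$u_1'N_1=u_2'N_2=0,\qquad sN_1\le0\le N_2\qquad\text{on }I.\tag{2.4}$$

## 3. COMPLEX FORMULATION OF THE CONTACT CONDITIONS

Choose a base point $x_0$ in a compact part of $I$ and move it to $0$. Constants and radii in Sections 3 and 4 do not depend on $x_0$. Put
$$S=A(0)^{1/2},\qquad \beta=\frac{b(0)}{\det S}\in(-1,1),\qquad \kappa=\frac{1+\beta}{1-\beta}.$$
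We identify real vectors with complex numbers, so that $J$ is multiplication by $i$. The lines $X_j=\mathbb R\,Se_j$ meet at the angle $\pi\alpha(0)$. Let $X=X_1\cup X_2$. Define $\varphi_*,\psi_*$ on $I$ by
$$Su'=\varphi_*+\overline{\psi_*},\qquad iS^{-1}N=(1-\beta)\varphi_*-(1+\beta)\overline{\psi_*}.\tag{3.1}$$

**Lemma 3.1.** *The product $Q_*=\varphi_*\psi_*$ is real, and at each point of $I$ one of the following holds:*

(a) *$u'=0$, $\varphi_*=-\overline{\psi_*}$, and $|\varphi_*|^2=|\psi_*|^2=-Q_*$;*

(b) *$N=0$, $\varphi_*=\kappa\overline{\psi_*}$, $|\varphi_*|^2=\kappa Q_*$, and $|\psi_*|^2=Q_*/\kappa$;*

(c) *$u'\ne0$, $N\neq0$, and $\varphi_*,\overline{\psi_*}\in X_j$, where $j$ is the only index with $u_j'\ne0$.*

Proof. Let $u_j'\neq0$ and $N\ne0$. By (2.4), $N_j=0$ and $u'_{3-j}=0$. Thus $Su'\in X_j$, and $S^{-1}N$ is orthogonal to $Se_j$. Hence both left sides in (3.1) lie in $X_j$. The other cases are immediate. ∎

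**Lemma 3.2.** *There are functions $\varphi,\psi$, holomorphic in some $B_R^+$ and of class $C^\delta$ on its closure, such that*
$$|\varphi(x)-\varphi_*(x)|+|\psi(x)-\psi_*(x)|\le C|x|^{1+\delta}.\tag{3.2}$$
*The pair $(\varphi,\psi)$ is an invertible linear transform of $\Phi$ plus a function holomorphic and bounded in $B_{2R}$. The product $Q=\varphi\psi$ satisfies*
$$Q_0:=Q(0)\in\mathbb R,\qquad |Q(z)-Q_0|\le C|z|.\tag{3.3}$$
*Under (H2) one can take $\varphi=\varphi_*$ and $\psi=\psi_*$ on the axis.*

Proof. Since $S^{-1}JS^{-1}=J/\det S$, equation (2.1) gives $S^{-1}N=S|D|v+i\beta Sv'+d$, where
$$d=S^{-1}\big[(A-A(0))|D|v+(b-b(0))Jv'+f-sge_1\big].$$
By Lemma 2.3, $d(x)=d_0+d_1x+O(|x|^{1+\delta})$. With $(\Psi_1,\Psi_2)=S\Phi$, solving (3.1) yields
$$2\varphi_*=\Psi_1+i\Psi_2+id,\qquad 2\psi_*=\Psi_1-i\Psi_2+i\bar d.\tag{3.4}$$
Define $\varphi,\psi$ by replacing $d,\bar d$ with $d_0+d_1z$ and $\bar d_0+\bar d_1z$. Under (H2) use the analytic continuations of $d,\bar d$ instead.

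Let $h$ be holomorphic in $B_R^+$ and Hölder continuous on the closure, with $|\operatorname{Im}h(x)|\le C|x|$. Subtracting the Cauchy integral of $\operatorname{Im}h$ and applying the reflection principle, we find
$$\frac{h(z)-h(0)}z=\frac1\pi\int_{-R}^R\frac{\operatorname{Im}h(\xi)}{\xi}\,\frac{d\xi}{\xi-z}+O(1),\qquad|z|\le R/2.\tag{3.5}$$
For $h=Q$ we have $\operatorname{Im}Q\in C^\delta$ and $|\operatorname{Im}Q(\xi)|\le C|\xi|^{1+\delta}$. Hence $\operatorname{Im}Q(\xi)/\xi$ is Hölder continuous, and the integral in (3.5) is bounded. ∎

## 4. THE OPTIMAL REGULARITY

**Theorem 4.1.** *Assume (H1), and let $\alpha(x)\ge\alpha_0>0$ on $\Gamma$. Then every point of $\Gamma$ has a neighbourhood in $\overline\Omega$ where $u\in C^{1,\alpha_0}$. If the point is not in $\Sigma_n\cap\Sigma_t$, then $u\in C^{1,1/2}$ near it, whatever the material.*

We need two lemmas on holomorphic functions. The first serves for $\alpha_0<1/2$, the second for the exponent $1/2$.

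**Lemma 4.1.** *Let $0<\gamma<\alpha_0<1/2$, $m=1/\alpha_0$, and $\nu=\frac12+(m-1)\gamma\ne1$. Let $E$ be the union of a closed disc centred at $0$ (possibly a point) and two lines through $0$ whose smaller angle is at least $\pi\alpha_0$. Let $h$ be holomorphic in $B_R^+$, with*
$$\|h\|_{C^\gamma}\le M,\qquad\operatorname{dist}(h(x),E)\le M|x|^{1/2}\quad(|x|<R).$$
*Then $\operatorname{dist}(h(z),E)\le C|z|^{\alpha_0\min(1,\nu)}$ in $B_{R/2}^+$, where $C$ is independent of $E$.*

Proof. Fix $z$ and put $a=h(z)$. Suppose $d=\operatorname{dist}(a,E)>0$. As $h(0)\in E$, we have $d\le C|z|^\gamma$.

The lines divide the plane into four convex sectors. In the closure of the one containing $a$, choose a closed sector $\mathcal S\ni a$ with vertex $0$ and opening $\pi\alpha_0$. By convexity, and because $|a+w|\ge|a|$ for $w\in\mathcal S$, we have $\operatorname{dist}(a+\mathcal S,E)\ge d$. Let $e$ be the unit bisector of $\mathcal S$ and $a_0=a-de/2$. Then $a_0+\mathcal S$ does not meet $E$.

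Put $H(w)=\operatorname{Re}\big(((w-a_0)/e)^m\big)$ in $a_0+\mathcal S$ and $H=0$ elsewhere. This function is subharmonic, and
$$H(a)=(d/2)^m,\qquad H(w)\le C|w-a_0|^{m-1}\operatorname{dist}(w,E).$$
Therefore $H(h(\xi))\le C(|\xi|+|z|)^\nu$ for real $\xi$, while $H\circ h\le C$ on the half-circle. Comparison with the harmonic majorant gives
$$(d/2)^m\le Cy+C\int_{-R}^R\frac{y\,(|\xi|+|z|)^\nu}{|\xi-z|^2}\,d\xi\le C|z|^{\min(1,\nu)}.\qquad∎$$

**Lemma 4.2.** *Let $\Theta$ be holomorphic in $B_R^+$, with $\|\Theta\|_{C^\delta}\le M$. Suppose that at each $x\in(-R,R)$*
$$|\operatorname{Im}\Theta(x)|\le M|x|^{1+\delta}\qquad\text{or}\qquad|\Theta(x)|\le M|x|.\tag{4.1}$$
*Then $|\Theta(iy)-\Theta(0)|\le Cy$ for $0<y<R/2$, where $C=C(M,R,\delta)$.*

Proof. We may assume $M=R=1$. The number $\Theta(0)$ is real. Put $d=|\Theta(0)|$ and
$$q(\xi)=\frac{\operatorname{Im}\Theta(\xi)}\xi,\qquad \zeta_0(z)=\frac{\Theta(z)-\Theta(0)}z,\qquad k(r)=\frac1\pi\int_{r<|\xi|<1}\frac{q(\xi)}\xi\,d\xi.$$
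We have $|q|\le1$. By (3.5), $|\operatorname{Im}\zeta_0|\le C$ in $B_{1/2}^+$ and $\zeta_0(iy)=k(y)+O(1)$. It suffices to bound $k$.

*The range $y\ge d$.* Let $\zeta=\Theta/z$. Put $H(w)=|\operatorname{Im}(w+1/w)|$ for $|w|\ge1$ and $H=0$ otherwise. Then $H$ is subharmonic and $H(w)\le|\operatorname{Im}w|$. The subharmonic function $H(\zeta)-d\,y/|z|^2$ is bounded above in $B_{1/2}^+$. By (4.1) it is at most $|x|^\delta$ for real $x\neq0$. The maximum principle with one exceptional boundary point gives
$$H(\zeta(z))\le C\omega(|z|),\qquad\omega(r)=r^\delta+d/r.$$

Let $d\le y\le1/4$. The function $\operatorname{Im}\zeta$ is bounded for $|z-iy|<y/2$. Hence $\zeta$ has bounded oscillation for $|z-iy|<y/4$. If $|\zeta(iy)|$ exceeds a suitable constant, then $|\zeta|\ge2$ in the latter disc. There $|\operatorname{Im}\zeta|\le\frac43H(\zeta)\le C\omega(y)$, and consequently
$$|\zeta'(iy)|\le C\omega(y)/y .$$
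Since $\int_d^1\omega(r)\,dr/r\le C$, integration downwards from $i/4$ bounds $\zeta(iy)$. Thus $|k(y)|\le C$ for $y\ge d_1:=\min(d,1/4)$. If $d=0$, this finishes the proof.

*The range $y<d_1$.* On $(-d_1,d_1)$, the function $\zeta_0$ is the sum of $k(2d_1)+O(1)$ and the Cauchy integral of $q$ over $(-2d_1,2d_1)$. The $L^2$-boundedness of the Hilbert transform gives
$$\int_{-d_1}^{d_1}|\zeta_0|\,d\xi\le Cd_1 .$$
If $|\xi|\le d_1/2$ and the second alternative in (4.1) holds, then $|\xi\zeta_0(\xi)|\ge d/2$. So in either case
$$|q(\xi)/\xi|\le|\xi|^{\delta-1}+2|\zeta_0(\xi)|/d .$$
The integral of this bound over $|\xi|\le d_1/2$ is at most $C$. Also $k$ varies by at most $C$ on $[d_1/2,d_1]$. ∎

Proof of Theorem 4.1. By the Schauder estimates for the Dirichlet problem (see [15]), it suffices to prove the corresponding Hölder continuity of $\Phi$.

*Case $\alpha_0<1/2$.* Suppose that $\Phi\in C^\gamma$ near the point considered, with $\gamma<\alpha_0$. We decrease $\gamma$ slightly if $\nu=1$. Set
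$$\gamma'=\alpha_0\min(1,\nu)=\min\{\alpha_0,\ \gamma+\alpha_0(\tfrac12-\gamma)\}.$$
At a base point $x_0$ define $r_1,r_2\ge0$ by
$$r_1^2=\kappa Q_0^++Q_0^-,\qquad r_2^2=Q_0^+/\kappa+Q_0^-,$$
where $Q_0^\pm=\max(\pm Q_0,0)$. Then $r_1r_2=|Q_0|$, and $r_1/r_2\in\{1,\kappa\}$ if $Q_0\ne0$.

By Lemma 3.1, (3.2) and (3.3), the distances of $\varphi(x)$ from $X\cup\overline B_{r_1}$ and of $\overline{\psi(x)}$ from $X\cup\overline B_{r_2}$ are $O(|x|^{1/2})$. Apply Lemma 4.1 to $\varphi$, and to $\psi$ with the reflected lines. On the disc $\Delta=\{|z-iy|<y/2\}$, with $\varepsilon=Cy^{\gamma'}$, we obtain
$$\operatorname{dist}(\varphi,X\cup\overline B_{r_1})\le\varepsilon,\qquad\operatorname{dist}(\bar\psi,X\cup\overline B_{r_2})\le\varepsilon,\qquad|\varphi\psi-Q_0|\le\varepsilon^2.$$

We claim that
$$\operatorname{dist}(\varphi,X\cup\partial B_{r_1})\le C\varepsilon\quad\text{on }\Delta.\tag{4.2}$$
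Put $L=3\max(1,\kappa)$. Only points with $\varepsilon<|\varphi|<r_1-L\varepsilon$ need attention. At such a point, $w=Q_0/\bar\varphi$ satisfies $|w-\bar\psi|\le\varepsilon$ and
$$|w|-r_2=r_2\,\frac{r_1-|\varphi|}{|\varphi|}>2\varepsilon .$$
Hence $\operatorname{dist}(w,X)\le2\varepsilon$. But $\varphi=(|\varphi|^2/Q_0)\,w$, with a real factor of modulus at most $r_1/r_2$. This proves (4.2).

The $C\varepsilon$-neighbourhood of two lines and a circle contains no disc of radius $C'\varepsilon$, where $C'$ does not depend on the circle. By Bloch's theorem, $\varphi(\Delta)$ contains a disc of radius $cy|\varphi'(iy)|$, with an absolute $c>0$. So $|\varphi'(iy)|\le Cy^{\gamma'-1}$, and the same argument applies to $\psi$.

Therefore $|\Phi'(x_0+iy)|\le Cy^{\gamma'-1}$ uniformly in $x_0$, and $\Phi\in C^{\gamma'}$ in a smaller neighbourhood. Each step either reaches $\alpha_0$ or gains at least $\alpha_0(\frac12-\alpha_0)$. Starting from Lemma 2.3, we reach $\alpha_0$ in finitely many steps.

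*The exponent $1/2$.* If $\alpha_0=1/2$, the lines $X_1,X_2$ are perpendicular. Near a point outside $\Sigma_n\cap\Sigma_t$, one of the functions $u_j',N_j$ vanishes identically, so only one line occurs in Lemma 3.1(c). In both situations we can multiply $\varphi$ by a unimodular constant and $\psi$ by its conjugate so that $\varphi_*^2,\psi_*^2$ are real in case (c). This does not affect $Q$, (a) or (b).

Let $\mu=\kappa$ if $Q_0\ge0$, and $\mu=1$ if $Q_0<0$. Put $\Theta=\varphi^2+\mu^2\psi^2$. If $Q_0\ge0$, then $\varphi_*^2+\mu^2\psi_*^2$ is real in cases (b) and (c). In case (a) it is $O(|x|)$, because $-Q_*\le C|x|$. If $Q_0<0$, the roles of (a) and (b) are exchanged.

Thus Lemma 4.2 applies. Together with (3.3), it shows that the functions $(\varphi\pm\mu\psi)^2=\Theta\pm2\mu Q$ vary by $O(y)$ on the segment $[0,iy]$. A continuous function $h$ on a segment with $|h^2-h(0)^2|\le\eta$ stays in the two discs of radius $\sqrt\eta$ about $\pm h(0)$. By connectedness, $|h-h(0)|\le3\sqrt\eta$. Hence
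$$|\Phi(x_0+iy)-\Phi(x_0)|\le Cy^{1/2}$$
uniformly in $x_0$. Cauchy's estimate for $\Phi(\cdot+iy)-\Phi$ now gives
$$|\Phi'(x_0+2iy)-\Phi'(x_0+iy)|\le Cy^{-1/2}.$$
Summing over the heights $2^ky$, we get $|\Phi'(x_0+iy)|\le Cy^{-1/2}$. So $\Phi\in C^{1/2}$. ∎

## 5. THE NUMBER OF TRANSITION POINTS

**Theorem 5.1.** *Assume (H2). There is a set $\mathcal T\subset\Gamma$ without accumulation points in $\Gamma$ such that, on each component of $\Gamma\setminus\mathcal T$:*

- *$u$ is analytic up to the boundary;*
- *each of $u_n$, $u_t$, $T_n$, $g-|T_t|$ vanishes identically or nowhere.*

*In particular, every compact part of $\Gamma$ contains finitely many transition points. Moreover, $u\in H^{2+\sigma}$ near each point of $\Gamma$ for every $\sigma<\alpha$.*

We work near an arbitrary point $0\in\Gamma$. By its *sides* we mean sufficiently short intervals $(-r,0)$ and $(0,r)$. Under (H2), $Q$ is real on the axis and extends holomorphically across it.

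Suppose first that $Q\not\equiv0$. Choose $R<1/2$ such that $Q\ne0$ for $0<|z|\le R$. On $\overline{B_R^+}\setminus\{0\}$ take a continuous branch
$$G=\varrho+i\vartheta=\log(\varphi/\sqrt Q),\qquad\varrho=\tfrac12\log|\varphi/\psi| .$$
As $\varphi,\psi$ are bounded and $Q$ vanishes at most to finite order, $|\varrho|\le C\log(1/|z|)$. On each side, $Q$ has a constant sign $\varsigma$, the difference $\vartheta-\arg\varphi$ is constant, and (3.1) becomes
$$Su'=(1+\varsigma e^{-2\varrho})\varphi,\qquad iS^{-1}N=(1-\beta)(1-\kappa\varsigma e^{-2\varrho})\varphi.\tag{5.1}$$
For the right and left sides, let $\varrho_\pm=0$ if $\varsigma=-1$, and $\varrho_\pm=\frac12\log\kappa$ if $\varsigma=1$. By Lemma 3.1, at each point of the respective side,
$$\varrho=\varrho_\pm\qquad\text{or}\qquad\vartheta\in D_\pm,\tag{5.2}$$
where $D_\pm$ is a union of two arithmetic progressions with difference $\pi$. Where $\varrho\neq\varrho_\pm$, the function $\vartheta$ is locally constant on the axis, so the even extension of $\varrho$ is harmonic there.

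**Lemma 5.1.** *Let $\varrho^*=\max(0,\frac12\log\kappa)$. The even extension $w$ of $(\varrho-\varrho^*)^+$ is subharmonic in $B_R\setminus\{0\}$. If $\varrho$ is unbounded above, then $\varrho>\varrho^*$ near $0$. If $\varrho$ is unbounded below, then $\varrho<\min(0,\frac12\log\kappa)$ near $0$.*

Proof. The function $w$ is continuous, non-negative, and harmonic where positive. Hence it is subharmonic. Suppose that it is unbounded.

We use the Wiman–Heins theorem [11]: if a non-constant subharmonic function in the plane has maximum $o(r^{1/2})$ on $|z|=r$, then its minima on these circles are unbounded above. Apply it to $(w(1/z)-M)^+$, extended by zero to $|z|\le1/R$, where $M>\max_{|z|=R}w$. We obtain circles $|z|=r_k\to0$ on which $w>0$. On them,
$$\int_{|z|=r_k}\partial_rw\,ds=2\big(\vartheta(-r_k)-\vartheta(r_k)\big)\in2(D_--D_+),$$
and the last set has no finite accumulation point.

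The circular mean of $w$ is convex in $\log r$ and is $O(\log(1/r))$. So these fluxes are monotone and bounded, hence eventually constant. It follows that $\Delta w=0$ in a punctured disc, where $w>0$ by the minimum principle. The other assertion is proved in the same way. ∎

**Lemma 5.2.** *If $\varrho$ is bounded, then $G$ has a finite limit at $0$.*

Proof. Use the coordinates $z=Re^{-t+i\theta}$, $t>0$, $0<\theta<\pi$. Then $\varrho_\theta=\vartheta_t$. Let $l(\theta)=\varrho_++c\theta$ be the affine function with $l(\pi)=\varrho_-$. For a cut-off $\eta(t)$ we have
$$\int\nabla\varrho\cdot\nabla\big(\eta^2(\varrho-l)\big)=0 .$$
To justify this, replace $\varrho-l$ by $\operatorname{sign}(\varrho-l)(|\varrho-l|-\varepsilon)^+$. The support of the test function then meets the boundary only where $\varrho$ satisfies the Neumann condition. We may let $\varepsilon\to0$, because $\varphi,\psi\in H^1$. Integrating $c\eta^2\vartheta_t$ by parts, we get
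$$\int\eta^2|\nabla\varrho|^2=-2\int\eta\eta'\big((\varrho-l)\varrho_t+c\vartheta\big).\tag{5.3}$$

If $c\ne0$, then $Q<0$ on one side. There $iS^{-1}N$ is a positive multiple of $\varphi\ne0$ by (5.1), and $N$ stays in a quadrant by (2.4). Hence $\vartheta$ is bounded on that side, and
$$|\vartheta(t,\theta)|\le C+\int_0^\pi|\nabla\varrho(t,\theta')|\,d\theta'.$$
Take $\eta=1$ on $[1,k]$, with support in $[0,k+1]$ and $|\eta'|\le1$. For any $c$, the right side of (5.3) is at most $C(1+\|\eta\nabla\varrho\|_{L^2})$. So $G$ has a finite Dirichlet integral.

Let $\mathcal G$ be the grid formed by the vertical lines with abscissae $0$ and $\frac12\log\kappa$ and the horizontal lines with ordinates in $D_+\cup D_-$. We may assume that $G$ is non-constant. Let $\varepsilon$ be less than half the smallest distance between distinct parallel lines of $\mathcal G$. Choose $t_1$, and arbitrarily large $t_2$, such that:

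- the images of the two segments $t=t_1$, $t=t_2$ have lengths less than $\varepsilon$;
- the image of $\Pi=(t_1,t_2)\times(0,\pi)$ has area less than $\pi\varepsilon^2/4$.

By (5.2), the rest of $G(\partial\Pi)$ lies in $\mathcal G$. Suppose that $a\in G(\Pi)\setminus\mathcal G$ is at a distance at least $\varepsilon$ from both short curves. The intersection of the disc of radius $\varepsilon$ about $a$ with the cell of $\mathcal G$ containing $a$ is connected and misses $G(\partial\Pi)$. It is therefore contained in $G(\Pi)$. Its area is at least $\pi\varepsilon^2/4$, a contradiction.

Thus the open connected set $G(\Pi)$ lies within $\varepsilon$ of the two short curves, and its diameter is at most $6\varepsilon$. Letting $t_2\to\infty$, we obtain Cauchy's criterion. ∎

Proof of Theorem 5.1. We first prove:

(∗) on each side, each of $u_1',u_2',N_1,N_2$ vanishes identically or nowhere.

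Let $Q\not\equiv0$. If $\varrho$ is unbounded, Lemma 5.1 shows that on each side $\varrho\ne\varrho_\pm$ and $\vartheta$ is constant. Then (∗) follows from (5.1).

If $\varrho$ is bounded, let $G_0$ be the limit from Lemma 5.2. Near $G_0$, the grid $\mathcal G$ lies in the horizontal and vertical lines through $G_0$. So $(G-G_0)^2$ is real on the axis and extends holomorphically to a disc about $0$. Either $G\equiv G_0$, or on each side $G$ stays on one of the four open half-lines issuing from $G_0$. By (5.1), each zero set in (∗) is the preimage of a union of lines of $\mathcal G$. This gives (∗).

Let $Q\equiv0$. If $\varphi\equiv\psi\equiv0$, (∗) is trivial. Suppose that $\psi\equiv0$ and $\varphi\not\equiv0$; the opposite case is analogous. By Lemma 3.1, $\varphi(x)\in X$, so $(S^{-1}\varphi)^2$ is real on the axis. Its extension by reflection is a continuous non-constant $H^1$ map $h$ with $|\nabla h|^2\le C\det\nabla h$. By Stoilow's factorization (see [3]), such a map has isolated zeros. Hence on each side $\varphi$ stays on one open ray of $X$, and (3.1) gives (∗).

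By (∗), on each side $u_j$ is constant or strictly monotone. After shortening the side, $u_j$ vanishes identically or nowhere. Also $g-|T_1|=0$ exactly where $N_1=0$. Further, one of (a), (b), or (c) with a fixed line, holds on the whole side. Each of these relations continues $\varphi,\psi$ across the side by reflection. Thus the trace of $u$ is analytic there, and so is $u$ up to the boundary [15].

Every point of $\Gamma$ therefore has a punctured neighbourhood with the asserted properties. We take for $\mathcal T$ the set of points having no full neighbourhood with these properties.

Finally, by Theorem 4.1 the continued functions have oscillation $O(|x|^\alpha)$ on the disc of radius $|x|/2$ about $x$. So $|u''(x)|\le C|x|^{\alpha-1}$, and $u'\in W^{1,p}$ near $0$ for $p<1/(1-\alpha)$. The Sobolev embedding gives $u'\in H^{1/2+\sigma}$ for $\sigma<\alpha$, and elliptic regularity completes the proof. ∎

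## 6. SHARPNESS OF THE EXPONENT

Let $\Omega=(-1,1)\times(0,2)$. Let $\Gamma=\Gamma_K$ be the lower side, $\Gamma_u$ the upper side, and $\Gamma_\tau$ the vertical sides. Fix arbitrary constant coefficients $c_{ijkl}$ and a constant $g>0$. Let $\mathcal L$ be the space of loads $(F,P)$ with $F=0$ for $x_2<1$, equipped with the $L^2$-norm.

**Theorem 6.1.** (i) *There is a load in $\mathcal L$ for which, near the origin, $u$ is the sum of a linear field and a non-zero field homogeneous of degree $1+\alpha$. The contact pressure is $c\,x_+^\alpha$, $c>0$. Near the origin, $u\notin H^{2+\alpha}$, and $u\notin C^{1,\sigma}$ for any $\sigma>\alpha$.*

(ii) *Let $\alpha<1/2$. There is a non-empty open set of paths in $C([0,1];\mathcal L)$, each of which contains a load such that, near some $x_*\in\Gamma$,*
$$c|x-x_*|^\alpha\le|T(x)-T(x_*)|\le C|x-x_*|^\alpha,\qquad c>0.$$

Proof. *Construction of fields.* The decaying fields of Section 1 have the form $e^{ix_1}e^{ix_2M}a$, where the matrix $M$ has its spectrum in the upper half-plane. Substitution shows that, for holomorphic $h$, the field $h(x_1+x_2M)a$ is also in equilibrium. If $h'$ is Hölder continuous up to the axis, its boundary stress vector is $-ih'Za$. This is Stroh's representation (see [21]).

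Given $\varphi,\psi$, define $\Phi$ by (3.4) with $d=0$, and choose $h_j$ with $h_j'=\Phi_j$. The field $\operatorname{Re}\sum_jh_j(x_1+x_2M)e_j$ has the tangential derivative $\operatorname{Re}\Phi$ and the stress vector $A\operatorname{Im}\Phi+bJ\operatorname{Re}\Phi$. Add a constant, and the linear field with zero trace and stress vector $ge_1$. Then (3.1) holds with $N=T-ge_1$.

Multiply by a smooth function of $x_2$ which equals $1$ for $x_2\le1$ and $0$ near $x_2=2$. Let $(F,P)\in\mathcal L$ be the load of the resulting field. If (1.1) holds, Green's formula shows that this field solves $(\mathcal P)$.

*An explicit family.* The reflection $x_1\mapsto-x_1$ changes the sign of $A_{12}$, so we may assume $A_{12}\ge0$. The unit vectors $a_j=-Se_j/|Se_j|$ then satisfy $a_2=e^{i\pi\alpha}a_1$. With the branch $\zeta=z+\sqrt{z^2-l^2}\sim2z$, put
$$\varphi=a_1\zeta^\alpha(1-kl/\zeta),\qquad\psi=\varepsilon\bar a_1\zeta^{-\alpha}(\zeta-\omega).\tag{6.1}$$
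For (i), take $\varepsilon=\omega=l=k=0$. For (ii), fix $\varepsilon$ with $0<4\varepsilon<\alpha\min(1,1/\kappa)$, and let $\omega$ be a small real parameter. Set
$$l^{2\alpha}=\varepsilon\omega\quad(\omega\ge0),\qquad l^{2\alpha}=\kappa\varepsilon|\omega|\quad(\omega<0),$$
and $k=l/\omega$, with $k=0$ for $\omega=0$. Since $2\alpha<1$, we have $k\to0$ as $\omega\to0$.

On the axis, $\bar\psi=m\varphi$ with real $m$. For $|x|\le l$, $l>0$, we have $|\zeta|=l$ and $m=m_0:=-\varepsilon\omega l^{-2\alpha}$. Thus $m_0=-1$ if $\omega>0$, and $m_0=1/\kappa$ if $\omega<0$.

For $l<|x|\le1$ put $p=l^2/\zeta^2\in[0,1)$. Then
$$m=m_0p^\alpha+\varepsilon\,\frac{\zeta|\zeta|^{-2\alpha}(1-p)}{1-kl/\zeta},$$
the first term being absent if $l=0$. For $|k|\le1/2$, the second term has modulus at most $4\varepsilon(1-p)$. Since $1-p^\alpha\ge\alpha(1-p)$, we get $-1<m<1/\kappa$ there.

Next, $\varphi=-c_1Se_1-c_2Se_2$ with $c_1,c_2\ge0$. Indeed, $c_2=0$ for $x>l$ and $c_1=0$ for $x<-l$. For $\zeta=le^{i\theta}$ and small $k$, the argument $\alpha\theta+\arg(1-ke^{-i\theta})$ of $\varphi/a_1$ increases from $0$ to $\pi\alpha$. Using $SJS=(\det S)J$, we obtain from (3.1)
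$$u'=-(1+m)(c_1,c_2),\qquad N=(1-\beta)(1-\kappa m)(\det S)\,(-c_2,c_1).\tag{6.2}$$

Choose the additive constant so that $u_1=0$ for $x<-l$ and $u_2=0$ for $x>l$. Multiply $\varphi,\psi$ by a small fixed positive number, so that $|N_1|\le g$ on $\Gamma$. Then (6.2) gives (1.1), with the following zones:

| Zone | Normal state | Tangential state |
|---|---|---|
| $x>l$ | contact | slip |
| $x<-l$ | separation | stick |
| $-l<x<l$, $\omega>0$ | contact | stick |
| $-l<x<l$, $\omega<0$ | separation | slip |

In case (i), $u_1$ is a non-zero multiple of $x_+^{1+\alpha}$ on $\Gamma$. This function is not in $H^{3/2+\alpha}$ near $0$, and (i) follows.

*Persistence.* In case (ii), the loads just constructed depend continuously on $\omega$. The solution of $(\mathcal P)$ depends continuously in $H^1$ on the load. By Lemma 2.3, Remark 2.1 and the Arzelà–Ascoli theorem, the functions $\varphi,\psi$ of Lemma 3.2 (with $s=1$) depend continuously on the load in $C(\overline{B_r^+})$, for a fixed $r\le1/2$.

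Define on $[-r,r]$
$$W=(|u_1'|-|N_1|)+i(|u_2'|-|N_2|).$$
For $\omega=0$, $Q$ is a positive multiple of $z$, and $\varrho=\frac12\log(|2z|^{2\alpha-1}/\varepsilon)$. Hence this load has a neighbourhood $\mathcal N\subset\mathcal L$ in which:

1. $T_1>-g$ on $[-r,r]$, so (2.4) holds with $s=1$;
2. $W(-r)$ and $W(r)$ lie in the open second and fourth quadrants, respectively;
3. $Q$ has exactly one zero $x_*$ in $\overline B_r$; it is simple and real, and $|x_*|<r/2$ (Rouché's theorem);
4. the minimum of $\varrho$ on $|z|=r/2$ exceeds both $\varrho^*$ and the maximum of $\varrho$ on $|z|=r$.

For small $\omega\ne0$, the curve $W$ of the explicit solution avoids $0$. It passes from the second quadrant to the fourth through the first if $\omega<0$, and through the third if $\omega>0$. The increments of $\arg W$ therefore have opposite signs.

Fix a small $\omega_0>0$ and consider any continuous path of loads uniformly close to the explicit path $\omega\in[-\omega_0,\omega_0]$. It lies in $\mathcal N$, and the increments at its two ends have opposite signs. If $W$ never vanished along the path, the increment would vary continuously. By property 2 it cannot be zero, a contradiction.

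So, for some load on the path, $W$ vanishes at some point. There $u'=N=0$ by (2.4), hence $\varphi=\psi=0$. By property 3 this point is $x_*$.

For this load, the even extension of $(\varrho-\varrho^*)^+$ is subharmonic in $B_r\setminus\{x_*\}$. If it were bounded, the singularity would be removable, and property 4 would contradict the maximum principle. Thus Lemma 5.1 applies at $x_*$. On each side of $x_*$, the function $\varphi$ takes values in $X$ and has a constant argument $\theta_\pm$.

Put $\gamma=(\theta_--\theta_+)/\pi$, so that $\gamma\in\mathbb Z\cup(\mathbb Z\pm\alpha)$. The function $\log\varphi-\gamma\log(z-x_*)-i\theta_+$ extends by reflection to a punctured disc. Its real part grows at most logarithmically, so its singularity is removable. Hence
$$|\varphi|\asymp|z-x_*|^\gamma,\qquad|\psi|=|Q/\varphi|\asymp|z-x_*|^{1-\gamma}.$$
As $\varphi(x_*)=0$, we have $\gamma>0$. As $\varrho$ is unbounded above, $\gamma<1/2$. Therefore $\gamma=\alpha$, and (3.1) gives $|N(x)|\asymp|x-x_*|^\alpha$. ∎

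## EXAMPLES AND CONSEQUENCES FOR THE APPROXIMATION

**Example 1.** For an isotropic material, $A$ is a multiple of the identity. Under (H1), the stresses are therefore of class $C^{1/2}$ up to $\Gamma$.

**Example 2.** Let $W_0$ be an isotropic energy density and $B=\begin{pmatrix}1&q\\0&1\end{pmatrix}$. Consider the material with the energy density $W_0(B^{-T}\varepsilon B^{-1})$. The substitution $u(x)=B^T\tilde u(Bx)$ preserves the half-plane and the energy. So $A$ is a multiple of $B^{-1}B^{-T}$, and $\cot\pi\alpha=|q|$. Every $\alpha\in(0,1/2]$ occurs, and no positive Hölder exponent for the stresses is valid for all materials.

**Linear elements.** Let $\Omega$ be a polygon, and let (H2) hold on each open straight piece of $\Gamma_K$. By Theorems 4.1 and 5.1, the assumptions of [10, Theorem 2.2] hold automatically near every compact part of these pieces. Along $\Gamma_K$, they remain assumptions only at the vertices and end points.

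**Elements of higher degree.** Let $u$ be the solution from Theorem 6.1(i). Let $v_h$ be continuous and piecewise polynomial of a fixed degree on a quasi-uniform triangulation with small mesh size $h$. Then
$$\|\tau(u)-\tau(v_h)\|_{L^2(\Omega)}\ge ch^{1+\alpha},\qquad\|\tau(u)-\tau(v_h)\|_{L^\infty(\Omega)}\ge ch^\alpha .$$
Indeed, a triangle containing the origin contains a disc of radius $c_0h$. After subtracting a constant, $\tau(u)$ is analytic, non-zero and homogeneous of degree $\alpha$ there, so it is not a polynomial on any disc. Scaling by $h$ and compactness of the set of possible discs give both bounds.

Thus, for materials with small $\alpha$, no fixed polynomial degree guarantees an order appreciably above $O(h)$ on such meshes, even with a straight contact boundary and a constant friction bound.
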